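# Unconstrained Representations of Permutations Exactly Triple Epistasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radcliffe and Surry described the ideal representation as one that makes the objective function linearly separable. We ask how closely this ideal can be approached for permutation problems when every string of alleles must decode to a solution and every solution must be reachable. For objective functions built from terms involving $k$ entries of a permutation of $n$ objects, we show that the least achievable order of interaction between genes is exactly $3k$ when $n$ is large. This holds for every alphabet size from $n^2$ to $\exp(cn^{1/3})$, however many genes are used. Linear assignment therefore has order three, and quadratic assignment order six. For the travelling sales-rep problem with polynomial alphabets, we prove that order two is impossible and construct a representation of order five.

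## 1 Overview

In the framework of Radcliffe & Surry (1995), a representation is a surjective growth function from chromosomes to solutions. Having shown that no representation suits all problems, they turn to restricted domains and to chromosomes drawn from a product of gene alphabets. They take linear separability as the ideal, and compare four representations of the travelling sales-rep problem (TSP) by their closeness to it. All four are constrained, so that many strings of alleles describe no tour. This suggests a question. *If every string must describe a solution, how nearly separable can the best possible representation be?*

We measure the departure from separability by the *order* of epistasis, which is the number of genes that a single term of the objective function needs to involve. The main result is that removing the constraints from a permutation multiplies this order by exactly three. A short construction with $n^2$ alleles per gene attains the factor three. Nothing smaller is possible until some gene has $\exp(\Omega(n^{1/3}))$ alleles. For the TSP the general construction gives order six, and a special one gives five. We do not determine whether the optimum for the TSP is three, four or five.

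Earlier work on epistasis measures it for a given representation (Davidor, 1990; Iglesias *et al.*, 2008). Quadratic formulations of permutation problems are well known (Hopfield & Tank, 1985; Friedl *et al.*, 2026), but they admit illegal strings and penalise them. Unconstrained encodings include random keys (Bean, 1994) and the parametrisations of Schwiering *et al.* (2026), which were not designed to minimise order. The best earlier upper bounds known to us are implicit in switching networks (Beneš, 1965; Munro *et al.*, 2012). Treating each switch as a gene gives linear assignment order $O(\log n)$ with binary genes, and $O(\log n/\log\log n)$ with polynomial alphabets. We replace the latter by the optimal value, three.

Two lines of work in complexity theory are also close. Beyersdorff *et al.* (2013) and Krebs *et al.* (2016) study local maps on bits with a prescribed range, and our constructions share their device of reverting to a default when a local check fails. Viola (2020) and Alekseev *et al.* (2026) prove lower bounds for *sampling* a nearly uniform permutation. Those bounds do not apply to maps that are merely surjective, but we borrow from that literature the step of fixing the most influential inputs.

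Terminology is introduced first, and the main theorem is then proved. Tours are treated next, followed by the effects of alphabet size and redundancy. The paper closes with some open questions.

## 2 Terminology

### 2.1 Representations and Order

The space of *chromosomes* is a product of finite non-empty sets,
$$\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_m .$$
The indices are *genes*, and the members of $\mathcal C_i$ are the *alleles* of gene $i$. For an integer $q\ge2$, the space is *$q$-ary* if every gene has at most $q$ alleles. A *representation* of a search space $\mathcal S$ is a surjection $g:\mathcal C\to\mathcal S$. No limit is placed on $m$ or on the cost of computing $g$.

**Definition (Order).** A function $F:\mathcal C\to\mathbb R$ has *order at most $d$* if it is a sum of functions each depending on at most $d$ genes. For a domain $\mathcal D\subset\mathbb R^{\mathcal S}$, let $\omega(\mathcal D,q)$ be the least $d$ for which some $q$-ary representation $g$ gives $f\circ g$ order at most $d$ for every $f\in\mathcal D$. ■

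Order one is linear separability. For binary genes, order is the same as polynomial degree.

### 2.2 Problem Domains

Write $[n]=\{1,\dots,n\}$. The domain $\mathcal P_k$ consists of the functions of a permutation $\pi$ of $[n]$ that are sums of terms each depending on at most $k$ of the entries $\pi(1),\dots,\pi(n)$. These are the functions of order at most $k$ in the usual constrained encoding. Linear assignment is $\mathcal P_1$, and general quadratic assignment is $\mathcal P_2$.

The domain $\mathcal T$ consists of the length functions of undirected tours on $n\ge4$ cities, for arbitrary symmetric distances.

Both kinds of solution may be viewed as regular graphs with $n$ edges: a permutation is a perfect matching of $K_{n,n}$, and a tour is a Hamiltonian cycle of $K_n$. Given a map $g$ into either space, the *edge indicator* $F_e(x)$ is $1$ if $e\in g(x)$ and $0$ otherwise. Then $g$ has order at most $d$ on $\mathcal P_1$ or $\mathcal T$ exactly when every $F_e$ has order at most $d$. For $\mathcal P_k$ the corresponding condition concerns all products of $k$ edge indicators, repetitions allowed.

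### 2.3 Children and Differences

For chromosomes $x,y$ and a set $U$ of genes, let $x_Uy$ be the *child* that agrees with $x$ on $U$ and with $y$ elsewhere. Define
$$\partial_TF(y,x)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(x_Uy).$$
Inclusion and exclusion gives
$$F(x_Uy)=\sum_{T\subseteq U}\partial_TF(y,x). \tag{1}$$

Fix $y$. Then $\partial_TF(y,x)$ depends only on the alleles of $x$ in $T$, and it vanishes if $F$ ignores some gene of $T$. Call $T$ *active* for $F$ if $\partial_TF(y,x)\neq0$ for some $x$. Taking $U$ in (1) to be the set of all genes yields two facts.

- The function $F$ has order at most $d$ if and only if no set of more than $d$ genes is active.
- If $F$ has order at most $d$, where $d\geq1$, and $Z$ meets every active set of size $d$, then fixing the genes of $Z$ to *any* alleles leaves a function of order at most $d-1$.

### 2.4 Reading Genes

A function is *evaluated by reading $d$ genes* if it has a decision tree of depth at most $d$. Thus the choice of the next gene may depend on the alleles already seen. A real function evaluated in this way has order at most $d$, as summing over the leaves shows.

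For a converse we use the following result of Nisan & Szegedy (1994). If $\varphi:\{0,1\}^b\to\{0,1\}$ has degree at most $d$, is $0$ at the origin and is $1$ at every unit vector, then $b\le2d^2$. The deduction below adapts an argument of Nisan and Smolensky (see Buhrman & de Wolf, 2002).

**Lemma (Reading).** *Let $h$ be a map on $\mathcal C$ such that the indicator of each level set has order at most $d$. Then $h$ can be evaluated by reading $2d^4$ genes.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Fix $y$, and take a maximal family $T_1,\dots,T_b$ of disjoint $d$-sets, each active for the indicator of some level set. For each $s$, some alteration of $y$ within $T_s$ changes the value of $h$. Choose one such alteration.

For $z\in\{0,1\}^b$, make the alterations with $z_s=1$, and let $\varphi(z)$ indicate whether the value of $h$ now differs from $h(y)$. Each gene depends on at most one $z_s$, so $\varphi$ has degree at most $d$. Hence $b\le2d^2$.

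Read the at most $2d^3$ genes of $\bigcup_sT_s$. By maximality, fixing them lowers every level-set indicator to order at most $d-1$. Since $2d^3+2(d-1)^4\le2d^4$, the induction is complete. □

## 3 The Tripling Theorem

### 3.1 A Representation of Order Three

Any list of pointers $a_1,\dots,a_n\in[n]$ defines an involution $\sigma_a$, in which two objects are exchanged when each points to the other:
$$\sigma_a(i)=\begin{cases}a_i&\text{if }a_{a_i}=i,\\ i&\text{otherwise.}\end{cases} \tag{2}$$
Every involution arises in this way. We combine this with the classical fact that every permutation is a product of two involutions, which was used for routing by Alon *et al.* (1994).

**Theorem (Tripling suffices).** *For $n\geq2$ and $k\ge1$, $\ \omega(\mathcal P_k,n^2)\le3k$.*

*Proof.* Take $n$ genes, let gene $i$ hold a pair $(a_i,b_i)\in[n]^2$, and decode the chromosome as $\pi=\sigma_b\circ\sigma_a$. This is always a permutation. Every permutation occurs, because on a cycle labelled by $\mathbb Z_\ell$ the map $t\mapsto t+1$ is $t\mapsto-t$ followed by $t\mapsto1-t$.

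To find $\pi(i)$, read gene $i$ and gene $a_i$. This determines $j=\sigma_a(i)$, and gene $j$ is one of those just read. Reading gene $b_j$ then determines $\sigma_b(j)$. Any $k$ entries of $\pi$ are therefore found by reading $3k$ genes. □

### 3.2 The Limit on Pairwise Interactions

We next show that a map of order two misses almost every solution. The obstruction is one of parity. A new edge between two remote parts of a solution must be created by a single pair of genes. That pair must create a second edge beside it, and no other gene can remove this second edge. Few solutions have their edges doubled up in this way.

**Theorem (Pairwise maps have small range).** *There is an absolute constant $c>0$ with the following property for all sufficiently large $n$. Let $\mathcal S$ be the space of permutations or of tours, let $\mathcal C$ be $q$-ary with $q\le\exp(cn^{1/3})$, and let $g:\mathcal C\to\mathcal S$ be any map whose edge indicators have order at most two. Then*
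$$|g(\mathcal C)|\le \exp(-n)\,|\mathcal S| .$$

*Proof.* The solutions are $r$-regular graphs, with $r=1$ or $r=2$, on a fixed set of at most $2n$ vertices. There are at most $n^2$ possible edges. Put
$$L=n^{1/3}/1000,\qquad \Delta=L/67,$$
and take $n$ large enough that $\Delta\ge1$.

*Step 1: classifying chromosomes.* Using the Reading Lemma, fix a decision tree of depth at most $32$ for each $F_e$. For a chromosome $x$ and a vertex $u$, let $K_x(u)$ be the set of genes read on input $x$ by the trees of the $r$ edges of $g(x)$ at $u$. Then $|K_x(u)|\le64$. Since every solution is $r$-regular,
$$\text{any chromosome agreeing with $x$ on $K_x(u)$ gives the same edges at $u$ as $x$ does.} \tag{3}$$

Call a gene *heavy* for $x$ if it lies in $K_x(u)$ for more than $\Delta$ vertices $u$, and *light* otherwise. At most $128n/\Delta$ genes are heavy. The *signature* of $x$ is the set of pairs $(i,x_i)$ with $i$ heavy for $x$. The trees mention at most $n^2q^{32}$ genes, so the number of signatures is at most
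$$(n^2q^{33}+1)^{128n/\Delta}\le\exp(n), \tag{4}$$
provided that $c$ is a small enough absolute constant and $n$ is large.

Fix a signature and a chromosome $y$ that has it. From now on, "light" means light for $y$. For each light gene $i$, put
$$V_i=\{u: i\in K_y(u)\},$$
so that $|V_i|\le\Delta$. Call two vertices *close* if they are equal, are adjacent in $g(y)$, or lie in a common $V_i$. Each vertex is close to at most $64\Delta+3\le L$ vertices.

Call an edge *far* if its ends cannot be joined by three or fewer steps between close vertices. Call two distinct edges *twins* if they can be written $uv$ and $u'v'$, with $u$ close to $u'$ and $v$ close to $v'$.

*Step 2: if $x$ has the same signature as $y$, then every far edge of $g(x)$ has a twin in $g(x)$.* Such an $x$ differs from $y$ only on light genes.

Consider any edge $e$ whose ends are not close. Then $F_e(y)=0$. For each light gene $i$, some end of $e$ lies outside $V_i$, so (3) gives $F_e(x_{\{i\}}y)=0$. Since $F_e$ has order at most two, equation (1) reduces to
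$$F_e(x)=\sum_{\{i,j\}}F_e(x_{\{i,j\}}y), \tag{5}$$
where the sum is over pairs of distinct light genes. Every term is non-negative.

Now let $uv$ be a far edge of $g(x)$. By (5), it belongs to $G=g(x_{\{i,j\}}y)$ for some light $i,j$. By (3), the graphs $G$ and $g(y)$ have the same edges at every vertex outside $V_i\cup V_j$. We may therefore assume that $u\in V_i$ and $v\in V_j$. As $uv$ is far, no vertex of $V_i$ is close to a vertex of $V_j$. In particular, the two sets are disjoint and $g(y)$ has no edge between them.

In any $r$-regular graph, the number of edges leaving $V_i$ has the parity of $r|V_i|$. The edges from $V_i$ to vertices outside $V_i\cup V_j$ are the same in $G$ and $g(y)$. Hence $G$ has an even number of edges between $V_i$ and $V_j$, and so has one other than $uv$. This edge is a twin of $uv$. Its ends are not close, so by (5) it belongs to $g(x)$.

*Step 3: few solutions have this property.* Any $t\le n/2$ specified edges lie together in at most a fraction $(4/n)^t$ of $\mathcal S$. Indeed, the fraction is at most $(n-t)!/n!$ for permutations. For tours, contracting the paths formed by the edges bounds it by $2^t(n-t-1)!/(n-1)!$.

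Put $s=\lfloor n/4\rfloor\ge n/5$. We use the fact that a set of size at most $X$ has at most $(3X/s)^s$ subsets of size $s$.

At most $nL^3$ possible edges are not far. The fraction of solutions containing at least $s$ of these is therefore at most
$$\left(\frac{3nL^3}{s}\right)^{s}\left(\frac4n\right)^{s}\le(6\times10^{-8})^{n/5}\le\exp(-3n). \tag{6}$$

Any other solution with the property in Step 2 has at least $2s$ edges that have twins within it. Form the graph of the twin relation on all such edges, and two-colour a spanning forest of that graph. Choose a set $A$ of $s$ edges from the larger colour class, and for each of them choose a twin in the other class. The chosen twins form a set $B$, disjoint from $A$, of some size $t\le s$.

Given $B$, there are at most $sL^2$ candidates for membership of $A$, and hence at most $(3L^2)^s$ choices of $A$. Since $s+t\le n/2$, the fraction of solutions of this kind is at most
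$$\sum_{t\le s}\binom{n^2}{t}(3L^2)^s\left(\frac4n\right)^{s+t}\le\exp(4n)\left(\frac{12L^2}{n}\right)^{s}\le\exp(-3n) \tag{7}$$
for large $n$, because $12L^2/n\le n^{-1/3}$.

By (6) and (7), each signature accounts for at most a fraction $2\exp(-3n)$ of $\mathcal S$. Multiplying by (4) proves the theorem. □

### 3.3 Higher Orders

To pass from $\mathcal P_1$ to $\mathcal P_k$, observe that orders add when functions of separate genes are multiplied. If all $k$-fold products have order below $3k$, then the highest-order interactions of the individual edges must be concentrated on a few genes.

**Lemma (Lowering the order).** *For each $k$ there is a constant $B_k$ with the following property. Let $g$ be any map from $\mathcal C$ to permutations for which every product of $k$ edge indicators has order less than $3k$. Suppose that all edge indicators have order at most $d$, where $3\le d<3k$. Then there is a set of at most $B_k$ genes which, when fixed to any alleles, leaves all edge indicators with order at most $d-1$.*

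*Proof.* Fix $y$. Take a maximal family $T_1,\dots,T_b$ of disjoint $d$-sets such that each $T_s$ is active for some edge indicator $F_{e_s}$. By section 2.3, fixing $\bigcup_sT_s$ has the required effect, so it suffices to bound $b$ in terms of $k$.

As the sets are disjoint, there is a single $x$ with $\partial_{T_s}F_{e_s}(y,x)\ne0$ for all $s$. By the Reading Lemma, each $F_{e_s}$ can be evaluated by reading $D=2(3k)^4$ genes. On children of $x$ and $y$, each reading has at most two outcomes. Hence $F_{e_s}(x_Uy)$ depends only on $U\cap J_s$, for some set $J_s$ of at most $2^D$ genes.

Join distinct indices $s$ and $t$ if $J_s$ meets $T_t$ or $J_t$ meets $T_s$. The resulting graph has at most $2^Db$ edges, so Turán's bound gives an independent set of size at least $b/(2^{D+1}+1)$.

Suppose that some $k$ indices, say $1,\dots,k$, are independent, and put $T=T_1\cup\dots\cup T_k$. For $U\subseteq T$ and $s\le k$, the value $F_{e_s}(x_Uy)$ depends only on $U\cap T_s$. Therefore
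$$\partial_T\Big(\prod_{s=1}^kF_{e_s}\Big)(y,x)=\prod_{s=1}^k\partial_{T_s}F_{e_s}(y,x)\ne0 .$$
Since $|T|=kd\ge3k$, this contradicts the hypothesis. Thus $b<k(2^{D+1}+1)$. □

**Theorem (The Tripling Theorem).** *There is an absolute constant $c>0$ such that, for each $k\ge1$ and all sufficiently large $n$,*
$$\omega(\mathcal P_k,q)=3k\qquad\text{whenever}\qquad n^2\le q\le\exp(cn^{1/3}).$$

*Proof.* The upper bound was proved in section 3.1. Take $c$ from section 3.2, and suppose that some $q$-ary representation has order less than $3k$ on $\mathcal P_k$. Its edge indicators then also have order less than $3k$.

Apply the lemma repeatedly until all edge indicators have order at most two. Its hypothesis on products persists, since fixing genes never raises order. Fewer than $3k$ applications are needed. At each one, some choice of alleles retains at least a fraction $q^{-B_k}$ of the current range.

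The resulting map has order at most two and reaches at least $q^{-3kB_k}\,n!$ permutations. For large $n$ this exceeds $\exp(-n)\,n!$, contradicting the theorem of section 3.2. □

## 4 Representations of Tours

The length of the tour $\pi(1),\dots,\pi(n)$ is a member of $\mathcal P_2$, so $\omega(\mathcal T,n^2)\le6$. A tour, however, need not record the position of each city, and this freedom can be used to lower the order. The difficulty is to ensure that every chromosome produces a single cycle.

We use the theorem of Petersen (1891) that the edges of a $2r$-regular multigraph, with loops allowed, can be partitioned into $r$ spanning $2$-regular subgraphs.

**Theorem (Order five for tours).** *For $n\ge462$, $\ \omega(\mathcal T,n^{72})\le5$.*

*Proof.* Since $n\ge462$, the cities can be divided into $N$ blocks, each of size $22$ or $23$. There is one gene for each block.

*The alleles.* Ten cities of each block will serve as *posts*. Taken in increasing order, they bound nine *gaps*, each with a left and a right *berth*. The left berths of gaps $1,3,5,7,9$ are *guest berths*, and the other thirteen are *home berths*. The allele of a block specifies the following.

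- Which ten of its cities are posts. The remaining cities, at most thirteen, are *free*, and receive distinct home berths by a fixed rule.
- For each free city, a rank in $[n]$, a forward pointer to any city, and a backward pointer to any city or any guest berth.
- For each guest berth, a forward pointer to any city.
- For each city, a swap pointer to any city.

There are at most $2^{23}(2n^3)^{13}n^5n^{23}\le n^{72}$ alleles. The gene of a city or berth means the gene of its block.

*The growth function.* For free cities $u,v$, there is a *link* $u\to v$ if $u$ points forward to $v$, $v$ points backward to $u$, and the rank of $v$ exceeds that of $u$ by one. For a guest berth $\beta$ and a free city $v$, there is a link $\beta\to v$ if $\beta$ points forward to $v$ and $v$ points backward to $\beta$.

Each free city has at most one incoming and one outgoing link, and the ranks exclude cycles. The free cities therefore split into maximal *chains* $v_1\to\dots\to v_\ell$. A chain occupies the guest berth linked to $v_1$ if there is one, and otherwise the home berth of $v_1$. No berth receives two chains.

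*Fold* each chain into the path
$$v_1,v_3,v_5,\dots,v_6,v_4,v_2,$$
which takes the odd indices upwards and then the even indices downwards. Its *head* is $v_1$. Its *tail* is $v_2$, or $v_1$ if $\ell=1$.

The *draft tour* visits all the posts in order, block by block, and returns to its start. Within each gap it traverses the folded chain in the left berth from tail to head, and then the one in the right berth from head to tail. Empty berths are skipped. This visits every city exactly once.

Finally, let $\sigma$ be the involution defined by the swap pointers as in (2). The output is the draft tour with every city $v$ replaced by $\sigma(v)$.

*The order.* Once the gene of a berth has been read, one further gene determines whether the berth is occupied, and by which head. For a guest berth, read the gene of the city to which it points. For the home berth of $v$, read the gene of the target of $v$'s backward pointer: the berth is occupied exactly when $v$ has no incoming link. In both cases, the gene of the head is among those read.

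Every edge of the draft tour is supplied by exactly one of the following items.

1. Each block supplies the edge from its last post to the first post of the next block, cyclically. This needs two genes.
2. Each gap supplies the edge between its two heads, with the adjacent post replacing the head of an empty berth. This needs the block's gene and one more for each berth.
3. Each berth, if occupied, supplies the edge from its tail to the adjacent post. Two genes determine the head, and the gene of the head's forward target determines the tail.
4. Each city $v$, if it has a link $v\to w$, supplies the edge $vw'$ when there is a link $w\to w'$, and the edge $vw$ otherwise. These are the edges of the folded chains. Following forward pointers from $v$ determines the edge in three readings.

Thus each item is determined by reading at most three genes, which include the genes of both ends of any edge supplied. One more reading for each end determines its image under $\sigma$. Tour length is consequently a sum, over a fixed list of items, of functions evaluated by reading five genes.

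*Surjectivity.* Let $H$ be any tour, and take $\lfloor n/2\rfloor\ge11N$ vertex-disjoint edges of $H$. Contracting each block to a point turns these into a multigraph of maximum degree at most $23$. Add edges and loops to make it $24$-regular, which is possible because the total deficiency is even. By Petersen's theorem, it splits into two $12$-regular subgraphs. One of them contains at least $5N$ of the original edges, and we select exactly $5N$ of those.

The selected edges have $10N$ ends, with at most twelve in any block. Choose ten other cities in each block as its posts, and list all the posts in draft order as $p_1,\dots,p_{10N}$. List the ends of the selected edges in order around $H$ as $h_1,\dots,h_{10N}$, starting so that the selected edges are $h_{2i}h_{2i+1}$, with indices modulo $10N$. Set the swap pointers so that $\sigma$ exchanges $p_i$ with $h_i$ for every $i$ and fixes all other cities.

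The tour $\sigma(H)$ visits the posts in draft order, with $p_{2i}$ adjacent to $p_{2i+1}$. Its free cities therefore form paths lying in the odd-numbered gaps of the blocks. Each non-empty such path is the fold of a chain whose tail is next to the left post. Set ranks and pointers to create this chain and link it to the guest berth of its gap. Aim every unused forward pointer at a post.

All home berths are then empty, so the draft tour is $\sigma(H)$ and the output is $H$. □

**Corollary (The TSP).** *For all sufficiently large $n$ and $n^{72}\le q\le\exp(cn^{1/3})$,*
$$3\le\omega(\mathcal T,q)\le5 .$$

*Proof.* The upper bound has just been proved. By section 3.2, no map of order at most two is surjective. □

In particular, the illegal strings in quadratic formulations of the TSP are unavoidable. With polynomial alphabets, no recoding can remove them while keeping every tour reachable and every length function quadratic.

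## 5 Alphabets and Redundancy

### 5.1 Other Alphabet Sizes

For arbitrary alphabets, including binary ones, the construction of section 3.1 is optimal up to a constant factor.

**Corollary (All alphabets).** *For $q\ge2$, $n\ge4$ and $1\leq k\le n$,*
$$\log_q\frac{n!}{(n-k)!}\le\omega(\mathcal P_k,q)\le4k\lceil\log_qn\rceil,\qquad \log_q\frac{n-1}{2}\le\omega(\mathcal T,q)\le8\lceil\log_qn\rceil .$$
*For fixed $k$, both orders are therefore $\Theta(1+\log n/\log q)$.*

*Proof.* Finding $\pi(i)$ in section 3.1 uses four pointers. Encoding each pointer surjectively by $\lceil\log_qn\rceil$ genes gives the upper bounds.

For the lower bounds we use the standard fact that a non-zero $F$ of order at most $d$ is non-zero on at least a fraction $q^{-d}$ of $\mathcal C$. To see this, take a largest active set $T$ and an $x$ with $\partial_TF(y,x)\neq0$. Then $F$ is a sum of terms on at most $|T|\le d$ genes, and only terms on exactly the genes of $T$ contribute to this difference. The difference is thus unchanged when $y$ is altered outside $T$. Every setting of the genes outside $T$ therefore has an extension at which $F\ne0$.

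The $n!/(n-k)!$ indicators of the possible values of $(\pi(1),\dots,\pi(k))$ sum to one. The $n-1$ edge indicators at a city sum to two. All are non-zero by surjectivity, so averaging over $\mathcal C$ gives the lower bounds. Finally, both orders are at least one. □

At the other extreme, the ceiling on $q$ in the Tripling Theorem cannot be raised to $\exp(n^\alpha)$ for any $\alpha>2/3$ when $k\ge2$. Divide $[n]$ into $\lceil n^{1/3}\rceil$ nearly equal blocks. Every permutation has the form $\lambda'\mu\lambda$, where $\lambda$ and $\lambda'$ preserve each block, and $\mu$ is a fixed representative determined by how many objects pass from each block to each other block. Use one gene for $\mu$, and one for each block of $\lambda$ and of $\lambda'$. Then $\log q=O(n^{2/3}\log n)$, and any $k$ entries are found by reading $2k+1<3k$ genes.

### 5.2 The Need for Bias

The representation of section 3.1 is strongly biased. A uniformly random chromosome has few matching pointers, so it decodes to a permutation near the identity. Some bias is unavoidable. Call a representation *unbiased* if all solutions have equally many chromosomes, as they do in any faithful (bijective) representation.

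Alekseev *et al.* (2026, Theorem 1) prove the following for every fixed $\varepsilon>0$. If each of $n$ outputs in $[n]$ is evaluated by reading at most $(\log n)^{1/2-\varepsilon}$ inputs, and the inputs are independent and uniform on $[n]$, then the output is at total variation distance $1-o(1)$ from a uniform permutation.

**Corollary (Bounded order forces bias).** *For fixed $a$ and $d$ and all sufficiently large $n$, no unbiased representation with at most $n^a$ alleles per gene has order at most $d$ on $\mathcal P_1$.*

*Proof.* By the Reading Lemma, each $\pi(i)$ would have a decision tree of depth at most $2d^4$. These trees mention only $n^{O(1)}$ genes. Simulate each such gene by $t$ uniform symbols from $[n]$, read as an integer modulo its number of alleles. The total variation error is at most $n^{a-t}$ per gene, and so is $o(1)$ in total for a large constant $t$. This gives a nearly uniform permutation with a constant number of readings per output, contradicting the theorem just quoted. □

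## 6 Outlook

We have shown that separability, one of the measures of quality suggested by Radcliffe and Surry, can be optimised exactly over all representations of a natural family of domains. For permutations, removing the constraints triples the order of epistasis over a very wide range of alphabet sizes. The tripling bound is asymptotic, and the results concern the structure of the objective function. They make no claim about the running time of any search algorithm.

Several questions remain open.

- Is the least order for the TSP with polynomial alphabets three, four or five?
- How few alleles suffice for order three on $\mathcal P_1$? The answer lies between $n^{1/3}$ and $n^2$.
- At what alphabet size does tripling cease? For $k\ge2$, the transition occurs when $\log q$ is between $\Omega(n^{1/3})$ and $O(n^{2/3}\log n)$.
- What is the least order of a faithful representation of permutations with polynomial alphabets?
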